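# ON THE RATE OF THE EXCHANGE METHOD FOR A CONTINUOUS FAMILY OF LINEAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hilbert space norm is to be minimized under consistent linear inequality constraints with positive lower bounds, indexed by an interval. The exchange method discretizes the constraints by adding a most violated one at each step. If the Gram kernel of the normalized constraints has bounded derivatives of order $2p-1$, the error after $n$ steps is shown to be $O(n^{-\min(p-1/2,\,2)})$, with no nondegeneracy assumption. Kernels are constructed which show that this exponent cannot be increased for any $p$. For one infinitely differentiable, strictly positive definite kernel, the error is $n^{-2-o(1)}$ from every finite starting set containing the left endpoint, although suitably chosen sets of $n$ points give an error smaller than any power of $1/n$.

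**1. Introduction.** Wahba [14], following work of Daniel [4] on constrained splines, studied the problem of finding $f^*$ in a real Hilbert space $\mathcal H$ to

$$\text{minimize } \|f\|^2 \quad\text{subject to}\quad 0<\alpha(t)\le\langle\eta_t,f\rangle,\quad t\in T. \tag{1.1}$$

Throughout this paper $T=[0,1]$, the constraints are consistent, and the kernel

$$Q(s,t)=\frac{\langle\eta_s,\eta_t\rangle}{\alpha(s)\alpha(t)} \tag{1.2}$$

is continuous. For an integer $p\ge1$, say that $Q$ is *of class $p$* if its partial derivatives through order $2p-2$ are continuous on $T\times T$ and those of order $2p-2$ are Lipschitz. This is the smoothness hypothesis of [14]. Put

$$\gamma=\min(p-\tfrac12,\,2). \tag{1.3}$$

Wahba proved that imposing the constraints on a mesh of width $\Delta$ gives an error $O(\Delta^{\gamma/2})$. She asked whether the rates could be improved, and observed that her argument gains nothing beyond $p=3$, because it needs interpolation weights which are nonnegative.

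The usual way to improve on a prescribed mesh is to let the computation choose the points. Start with a finite set $T_0\subset T$. Let $f_n$ solve (1.1) with $T$ replaced by $T_n$, and put

$$T_{n+1}=T_n\cup\{t_{n+1}\},\qquad t_{n+1}\ \text{ any minimizer of }\ \langle\eta_t,f_n\rangle/\alpha(t)\ \text{ over } T. \tag{1.4}$$

No point is discarded. This is the exchange, or cutting plane, method of Cheney and Goldstein [3], Kelley [9], and Blankenship and Falk [2]. See [1] for a recent application to nonnegative splines. In dual form it is the fully corrective Frank–Wolfe method for the point of least norm in the closed convex hull of the curve $\eta_t/\alpha(t)$.

The general theory gives an error $O(n^{-1})$ in the minimum value, and so $O(n^{-1/2})$ in norm; see Jaggi [8] and Oustry and Cerulli [12]. The closest work using smoothness in $t$ that we know is that of Flinth, de Gournay and Weiss [7]. They treat finite dimensional problems and add all violated local extrema at each step. They prove eventual linear convergence when there are finitely many nondegenerate points of contact. Without nondegeneracy, the argument of their Lemma 3.5 and the pigeonhole principle give $O(n^{-1})$ in norm for twice continuously differentiable data on an interval.

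For *equality* constraints, greedy selection is known to converge at rates governed by metric entropy, which improve indefinitely with smoothness [13], [15]. One might expect the same of (1.4). We show that this is false, and that the worst-case exponent is exactly the number $\gamma$ of (1.3).

**Theorem 1.** *Let $T_0$ be any finite set, and let ties in (1.4) be broken in any way.*

i) *If $Q$ is of class $p$, then*

$$\|f_n-f^*\|^2\le\|f^*\|^2-\|f_n\|^2=O(n^{-2\gamma}). \tag{1.5}$$

ii) *If $p=1$ or $2$, and the Hilbert space with reproducing kernel $Q$ is continuously embedded in the Sobolev space $W^{p,2}$, then (1.5) holds with $O(n^{-2p}\log^2n)$ on the right.*

The main result is the following converse to part i). We put $\gamma=2$ when $p=\infty$.

**Theorem 2.** *Let $p=1$, $2$ or $\infty$. There is a problem (1.1), with $\alpha\equiv1$ and with $Q\in C^{2p-1}(T\times T)$ strictly positive definite, which has the following property. For every finite $T_0$ containing $0$, and every way of breaking ties,*

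$$\|f_n-f^*\|\ge n^{-\gamma}\exp\bigl(-C(\log n)^{3/4}\bigr) \tag{1.6}$$

*for all sufficiently large $n$.*

The case $p=\infty$ serves for every $p\ge3$. The limit $n^{-2}$ is due to the selection rule: we check in Section 3 that, for any $C^\infty$ kernel, well chosen sets of $n$ points give errors $O(n^{-A})$ for every $A$.

As an example of Theorem 1, let $\mathcal H=W^{m,2}$, with constraints $\alpha\le\sum_{j\le q}b_jf^{(j)}$, where $q<m$ and the coefficients are smooth, as in [14]. Part ii) applies when $m-q$ is $1$ or $2$. Thus for $m=2$ a positive lower bound on $f$ gives the error $O(n^{-2}\log n)$, whatever the set of contact may be. The kernels of Theorem 2 are specially constructed. We do not decide whether the limit $n^{-2}$ also applies to spline kernels with $m-q\ge3$.

Section 2 contains preliminaries, and Theorem 1 is proved in Section 3. In Section 4 we construct problems in $N^{o(1)}$ variables on which the method counts up to about $N$, one unit at a time. These are assembled into a single kernel in Section 5. Making an algorithm count is a device which goes back to Klee and Minty [10]; see [5] for an exponential example for Wolfe's least norm algorithm, which discards points. Here no constraint is ever discarded, the constraints must lie on a smooth curve, and the scales must be economical enough to give the exact exponent.

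**2. The canonical form and two lemmas.** Let $\mathcal H_Q$ be the Hilbert space with reproducing kernel $Q$, and let $Q_t=Q(t,\cdot)$. As in [14, Section 2], the map $f\mapsto g$, $g(t)=\langle\eta_t,f\rangle/\alpha(t)$, is an isometry from the closed span of the $\eta_t$ onto $\mathcal H_Q$. It turns the constraints into $g(t)\ge1$. Let $g_n,g^*$ correspond to $f_n,f^*$, and put

$$\Lambda=\|g^*\|,\qquad e_n=\Lambda^2-\|g_n\|^2 .$$

**Lemma 1.** *For $j\le k$,*

$$\|g_k-g_j\|^2\le e_j-e_k,\qquad \|g^*-g_j\|^2\le e_j,\qquad 1-g_k(t_{k+1})\ge \frac{e_k}{2\Lambda^2}. \tag{2.1}$$

Proof. The point $g_j$ has least norm in a convex set containing $g_k$ and $g^*$. This gives the first two inequalities. Let $v=1-g_k(t_{k+1})$. The third is clear if $v\ge1$. Otherwise $g_k/(1-v)$ is feasible, so $\|g_k\|^2\ge(1-v)^2\Lambda^2\ge(1-2v)\Lambda^2$. ∎

For the constructions we need a more flexible language. A *constraint* on a Hilbert space $X$ is a function $c(x)=c(0)+\langle\nabla c,x\rangle$, and is satisfied where $c\ge0$. Its norm is $(c(0)^2+\|\nabla c\|^2)^{1/2}$. For a consistent set $S$ of constraints, $x_S$ denotes the point of least norm satisfying them.

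A *run* on a compact family $F$ of constraints begins with $S_0=\emptyset$, unless another starting set is specified. It forms $S_{k+1}$ by adding to $S_k$ a member of $F$ whose value at the iterate $x_{S_k}$ is least.

**Lemma 2.** i) *If $\delta\ge0$ and $c(x)\ge-\delta c(\hat x)$ for all $c\in S$, then*

$$\|x\|^2\ge\|x_S\|^2-\delta\|\hat x\|^2. \tag{2.2}$$

ii) *Suppose that corresponding members of two families $S,S'$ differ by at most $\varepsilon$ in norm, and that all have value at least $\sigma>0$ at $\hat x$. Then $\|x_S-x_{S'}\|^2\le C\varepsilon$, where $C$ depends only on $\sigma$ and $\|\hat x\|$.*

Proof. The point $(x+\delta\hat x)/(1+\delta)$ satisfies $S$, so i) follows from convexity of the squared norm.

In ii), both solutions have norm at most $\|\hat x\|$. Their midpoint therefore violates each family by $O(\varepsilon)$ at most. By i), its squared norm is at least $\max(\|x_S\|^2,\|x_{S'}\|^2)-O(\varepsilon)$. Now use the parallelogram law. ∎

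**3. Upper bounds for the error.** The argument compares iterates whose minima are neighbors in $T$. The summation of slopes in (3.4) resembles the one used for approximating convex sets by polytopes [6].

Proof of Theorem 1. Fix $n\ge2$ and put $v=e_{2n}/(2\Lambda^2)$. We may suppose $v>0$. If $n\le j<k\le2n$, then $g_k(t_{j+1})\ge1$. Hence Lemma 1 and (1.4) give

$$g_k(t_{j+1})-g_k(t_{k+1})\ge v,\qquad g_j(t_{k+1})-g_j(t_{j+1})\ge0 .$$

Adding, we obtain

$$(g_k-g_j)(t_{j+1})-(g_k-g_j)(t_{k+1})\ge v, \tag{3.1}$$

which is symmetric in $j$ and $k$.

Arrange $t_{n+1},\dots,t_{2n+1}$ as $s_0<\dots<s_n$, and put $h_i=g_k-g^*$ when $s_i=t_{k+1}$. Then $\|h_i\|\le\sqrt{e_n}$. Write $\delta_i=s_i-s_{i-1}$ and $[h]_i=(h(s_i)-h(s_{i-1}))/\delta_i$. By (3.1),

$$v/\delta_i\le[h_{i-1}]_i-[h_i]_i. \tag{3.2}$$

We sum this in two ways, using $\sum1/\delta_i\ge n^2$ in the second:

$$nv\le\sum_{i=1}^n\delta_i\bigl([h_{i-1}]_i-[h_i]_i\bigr), \tag{3.3}$$

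$$n^2v\le[h_0]_1-[h_n]_n+\sum_{i=1}^{n-1}\bigl([h_i]_{i+1}-[h_i]_i\bigr). \tag{3.4}$$

i) If $p=1$, then $\|Q_s-Q_t\|^2=Q(s,s)-2Q(s,t)+Q(t,t)\le C|s-t|$. So the right side of (3.3) is at most $C\sqrt{e_n}\sum\delta_i^{1/2}\le C\sqrt{ne_n}$.

If $p\ge2$, the curve $Q_t$ is continuously differentiable, and $\langle Q'_s,Q'_t\rangle=\partial_s\partial_tQ$. This kernel is Lipschitz if $p=2$, and is $C^2$ if $p\ge3$. Hence, for $h\in\mathcal H_Q$,

$$|h'(t)|\le C\|h\|,\qquad |h'(s)-h'(t)|\le C\|h\|\,|s-t|^{\gamma-1}.$$

By the mean value theorem, the right side of (3.4) is at most

$$C\sqrt{e_n}\Bigl(1+\sum_i(\delta_i+\delta_{i+1})^{\gamma-1}\Bigr)\le C\sqrt{e_n}\,n^{2-\gamma}.$$

In both cases

$$e_{2n}\le C\varepsilon(n)\sqrt{e_n},\qquad \varepsilon(n)=n^{-\gamma}. \tag{3.5}$$

The numbers $E_n=e_n/\varepsilon(n)^2$ thus satisfy $E_{2n}\le C'\sqrt{E_n}$, and are bounded along the powers of two. Since $e_n$ is nonincreasing, (1.5) follows.

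ii) Let $M(t)=\max_i|h_i^{(p)}(t)|$. We bound $M$ by the Rademacher–Menshov argument. For each $j\le\log_2n$, the increments $g_{n+(i+1)2^j}-g_{n+i2^j}$, $i\ge0$, have squared norms summing to at most $e_n$, by Lemma 1. So the pointwise supremum of the absolute values of their $p$th derivatives has $L_2$ norm at most $C\sqrt{e_n}$. Each $g_k-g_n$ with $n\le k\le 2n$ is a sum of at most one such increment for each $j$. Hence $\|M\|_{L_2}\le C\sqrt{e_n}\log n$.

For $p=1$ the right side of (3.3) is at most $2\int M$. For $p=2$ the right side of (3.4) is at most $C\sqrt{e_n}+2\int M$. Thus (3.5) holds with $\varepsilon(n)=n^{-p}\log n$, and we conclude as before. ∎

For comparison, a standard quadrature argument shows that *if $Q$ is of class $p$, some sets of at most $n$ points give the error $O(n^{-(p-1/2)})$.* Write $Q_\mu=\int Q_t\,d\mu(t)$, and let $\mu$ minimize $\|Q_\mu\|$ among probability measures. Then $Q_\mu(t)\ge\|Q_\mu\|^2$, with equality on the support of $\mu$, and so $\|Q_\mu\|=1/\Lambda$.

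Divide $T$ into $m=\lfloor n/(2p-1)\rfloor$ equal intervals. On each, Carathéodory's theorem replaces $\mu$ by a positive measure on at most $2p-1$ points of its support, with the same moments of orders $0,\dots,2p-2$. Call the resulting probability measure $\nu$. Taylor's formula in one variable gives

$$\|Q_\nu\|^2-\Lambda^{-2}=\|Q_\nu-Q_\mu\|^2=\iint Q\,d(\nu-\mu)\,d(\nu-\mu)=O(m^{1-2p}).$$

The solution $g$ for the support of $\nu$ satisfies $\langle g,Q_\nu\rangle\ge1$. Therefore $\|g-g^*\|^2\le\Lambda^2-\|Q_\nu\|^{-2}=O(m^{1-2p})$, as claimed.

**4. A class of problems for which the iterates may be written down.** Fix $p\in\{1,2,\infty\}$. For an integer $l\ge2$ put

$$N=2^{l^2},\qquad\sigma=N^{-\gamma}.$$

The constant in an expression $2^{O(l)}$ may depend on $p$ and on the orders of the derivatives involved, but not on $l$.

**Lemma 3.** *There are a Euclidean space $X$, a point $\hat x\in X$, and a $C^\infty$ curve $F=\{c_s:0\le s\le1\}$ of constraints, with the following properties.*

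a) *Near $s=0$ and $s=1$, $c_s$ is the constant function $\sigma$. Moreover $c_s(\hat x)\ge\sigma$ for all $s$, and $\|\hat x\|\le2^{O(l)}$.*

b) *For all integers $i,j\ge0$ with $i+j\le2p-1$,*

$$|\partial_s^ic_s(0)|\le2^{O(l)}/\sigma,\qquad|\partial_s^i\partial_t^j\langle\nabla c_s,\nabla c_t\rangle|\le2^{O(l)} .$$

c) *Every run on $F$ has $\|x_{S_k}-x_F\|\ge1$ for $0\le k<N/2$.*

The curves will be made of segments and parabolic arcs. Fix a $C^\infty$ function $\chi:[0,1]\to[0,1]$ which is $0$ near $0$ and $1$ near $1$. Each piece is traversed using a rescaled copy of $\chi$ as parameter, so that the whole curve is $C^\infty$.

We shall use the following observation twice. Suppose that, at each of the first steps of a run, the least value is negative and is attained by only one constraint. Then adjoining a positive constant, and segments joining members of the enlarged family, changes neither those steps nor $x_F$.

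Proof of Lemma 3 for $p=1,2$. Here $2\gamma=2p-1$. Let $r=l^2$. Take affine coordinates $x_1,\dots,x_r$ in which the squared norm is

$$\sum_{j=1}^rw_j(x_j+r)^2,\qquad w_j=\Omega^{j-r},\quad\Omega=2^{2\gamma}+1/r. \tag{4.1}$$

Thus the origin of $X$ has all coordinates $-r$. For $0\le k\le N/2$ let $x(k)$ be the vector of binary digits of $k=\sum_jx_j(k)2^{j-1}$. For $k<N/2$ put

$$G_k(x)=\sum_{j:\,x_j(k)=0}x_j-1 .$$

*The point $x(k)$ has least norm subject to $x\ge0$ and $G_0,\dots,G_{k-1}\ge0$.* It is feasible, since the highest digit in which $k$ differs from a smaller number is $1$ in $k$ and $0$ in that number. To prove optimality we exhibit multipliers.

For each $j$ with $x_j(k)=1$, change that digit to $0$ and all lower digits to $1$. This gives a number $k'<k$, for which

$$G_{k'}(x)=x_j+\sum_{i>j,\ x_i(k)=0}x_i-1$$

vanishes at $x(k)$. Give this constraint the multiplier $(r+1)w_j$. Half the gradient of (4.1) has components $w_i(r+x_i(k))$, so the components with $x_i(k)=1$ are now accounted for. In each other component there remains at least

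$$rw_i-(r+1)\sum_{j<i}w_j\ge w_i\Bigl(r-\frac{r+1}{\Omega-1}\Bigr)\ge0 .$$

The remainder is the multiplier of $x_i\ge0$. This proves the assertion.

Now take the constraints

$$P_j=(5r-j)x_j\quad(1\le j\le r),\qquad \mu_kG_k\quad(0\le k<N/2),\qquad \mu_k=2-kN^{-4}.$$

As long as only $P$'s have been chosen, the iterate has $x_j=0$ for the chosen $j$ and $x_j=-r$ for the others. The unchosen $P_j$ have distinct values at most $-4r^2$, while $\mu_kG_k\ge-2(r^2+1)$. So $P_1,\dots,P_r$ are chosen first, and lead to $x(0)$.

At $x(k)$ we have $G_k=-1$, the earlier $G$'s are nonnegative, and the later ones are at least $-1$. Hence $\mu_kG_k$ is the only possible choice, and it leads to $x(k+1)$. The final solution is $x(N/2)$. Its last coordinate is $1$, while that of every earlier iterate is at most $0$. Since $w_r=1$, this gives c).

Join the constraints by segments in the following order: the constant $1$, then $P_1,\dots,P_r$, then all the $\mu_kG_k$, then the constant $1$. List the $k$'s in a reflected binary (Gray) order, so that one digit changes at a time and digit $j$ changes $2^{j-1}$ times, $1\le j<r$. Allow time $2^{1-j}/(2r+1)$ for each change of digit $j$, and time $1/(2r+1)$ for each of the other $r+2$ segments. The total time is $1$. After multiplication by $\sigma$, the curve has the form

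$$c_s=\sigma\Bigl(\varphi_0(s)+\sum_{j=1}^r\varphi_j(s)x_j\Bigr).$$

It satisfies a) with $\hat x=(2,\dots,2)$.

While a digit other than the $j$th is changing, $\varphi_j$ changes by at most $N^{-3}$. Hence

$$|\varphi_j^{(i)}|\le r^{O(1)}2^{ij},\qquad 0\le j\le r,\quad 0\le i\le3 .$$

The value of $c_s$ at the origin is $\sigma(\varphi_0-r\sum_{j\ge1}\varphi_j)$. Its derivatives through order $2\gamma$ are at most $r^{O(1)}\sigma N^{2\gamma}=r^{O(1)}/\sigma$. Finally,

$$\langle\nabla c_s,\nabla c_t\rangle=\sum_{j=1}^r\frac{\sigma^2}{w_j}\varphi_j(s)\varphi_j(t),\qquad\frac{\sigma^2}{w_j}\le3\cdot2^{-2\gamma j}.$$

This proves b). ∎

The curve just constructed oscillates about $N$ times. For $p=\infty$ we need a curve of only $2^{O(l)}$ pieces, so most of the chosen constraints must lie along a few parabolic arcs. We first show how a run can be made to begin with a prescribed list of auxiliary constraints.

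**Lemma 4.** *Let $P=\{P_1,\dots,P_m\}$ and a compact family $F$ consist of constraints of norm at most $M$ on $X$, where $M\ge m\ge1$. Suppose $\|\hat x\|\le M$, $P_j(\hat x)\ge1$, and $c(\hat x)\ge\sigma$ for $c\in F$. Then there are $2m+2$ constraints on $X\oplus\mathbb R^{m+1}$, of norm at most $CM^{9}$, with the following properties.*

i) *A run on these constraints together with $F$ first chooses all the new constraints. At each of these steps the least value is negative and is uniquely attained, and the iterate is at distance at least $1$ from the final solution.*

ii) *There is a fixed vector $u$ such that, for every $S\subset F$, the solution for $S$ and the new constraints is $(x_{P\cup S},u)$.*

iii) *The new constraints and those of $F$ all have value at least $\sigma$ at one point of norm at most $CM^6$.*

Proof. Call the new coordinates $u_0,\dots,u_m$. Put $R=100M^3$ and $L=RM^2$, and for $1\le j\le m$ let

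$$A_0=R(u_0-L),\qquad A_j=R(u_j-u_0)+P_j(x),$$

$$A_{m+j}=R(u_j-2L),\qquad A_{2m+1}=R(u_0-2L).$$

The new constraints are $\lambda_kA_k$, where $\lambda_k=3m+3-k$ for $k\le m$, and $\lambda_k=2m+2-k$ for $k>m$.

The point $(\hat x,3L,\dots,3L)$ has norm at most $5ML$ and gives iii). Every iterate thus has norm at most $5ML$, and satisfies

$$\lambda_0|c(x)|\le36M^3L<RL/2,\qquad c\in P\cup F. \tag{4.2}$$

At the origin, $\lambda_0A_0$ is the unique choice. Suppose $A_0,\dots,A_{k-1}$ have been imposed, where $1\le k\le2m+1$. Minimizing over the $u$'s for fixed $x$ gives $u_0=L$. It gives $u_j=0$ if $A_j$ has not been imposed, $u_j=L-P_j(x)/R$ if $A_j$ has been imposed but $A_{m+j}$ has not, and $u_j=2L$ otherwise.

If $k\le m$, then by (4.2) the values $\lambda_iA_i$, $k\le i\le m$, differ from $-\lambda_iRL$ by less than $RL/2$, and those with $i>m$ are at least $-(2m+2)RL$. If $k>m$, then all the values $\lambda_iA_i$, $i\ge k$, differ from $-\lambda_iRL$ by less than $RL/2$. In either case $\lambda_kA_k$ is the unique choice.

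When all the $A_k$ and $S$ are imposed, the solution has $u_0=2L$ and $\delta=\max_{j\ge1}(u_j-2L)\ge0$. Then $P_j(x)\ge-R\delta$, so Lemma 2 gives $\|x\|^2\ge\|x_{P\cup S}\|^2-L\delta$. On the other hand, $\sum u_j^2\ge4(m+1)L^2+4L\delta$. Hence $\delta=0$, which proves ii). The distance assertion in i) follows because $u_0\le L$ at the earlier iterates. ∎

We now construct the counter. Let $B=2^l$, so that $N=B^l$. The letters $a,b$ will range over the pairs $(i,d)$ with $1\le i\le l$ and $1\le d\le B-1$, ordered lexicographically. There are $\nu=l(B-1)$ such pairs. For $a=(i,d)$ write $|a|=i$ and $\beta_a=B^i$.

Take variables $x_a$, and variables $y_{ab}$ for all ordered pairs $a,b$. Put

$$\tau_i=B^{-i-1}\sum_{|a|>i}\beta_ax_a,\qquad z_i=B^{-2i-2}\sum_{|a|,|b|>i}\beta_a\beta_by_{ab}, \tag{4.3}$$

$$w_i=25^iB^{2i},\qquad\omega_{ab}=\frac{\min(\beta_a,\beta_b)^2}{4\nu},$$

$$\Phi=\sum_aw_{|a|}\bigl(x_a+\tfrac12x_a^2\bigr)+3B\sum_{i=1}^lw_i(z_i-\tau_i^2)+\tfrac12\sum_{a,b}\omega_{ab}y_{ab}^2. \tag{4.4}$$

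It is checked in the Appendix that $\Phi$ is strictly convex. We may therefore regard $(x,y)$ as affine coordinates on a Euclidean space whose squared norm is $(\Phi-\min\Phi)/N^2$.

The auxiliary constraints are

$$x_a\ge0,\qquad y_{ab}\ge0,\qquad y_{ab}-x_a-x_b+1\ge0. \tag{4.5}$$

The last two are McCormick's lower bounds for a product [11]. The parabolic arcs are

$$G_{a,\theta}=x_a-1+z_i-2\theta\tau_i+\theta^2,\qquad i=|a|,\quad0\le\theta\le B^{l-i}-1. \tag{4.6}$$

For $0\le k<N$, write $k=\sum_i d_iB^{i-1}$ in base $B$. *State $k$* is the point at which $x_{(i,d)}=1$ for $d\le d_i$, the other $x_a$ vanish, and $y_{ab}=x_ax_b$. At this point

$$\tau_i=\lfloor k/B^i\rfloor,\qquad z_i=\tau_i^2,\qquad G_{a,\theta}=x_a-1+(\theta-\tau_{|a|})^2. \tag{4.7}$$

So a constraint with integer $\theta$ forces $x_a=1$ only while the higher digits spell out $\theta$. Once they advance, the constraint has no further effect, although it is never discarded.

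For $k<N-1$ let $a_k$ be the first index with $x_a=0$ in state $k$, and let $\theta_k=\lfloor k/B^{|a_k|}\rfloor$.

**Lemma 5.** *For $0\le k<N$, state $k$ minimizes $\Phi$ subject to (4.5) and $G_{a_j,\theta_j}\ge0$, $0\le j<k$.*

Proof. Let $(x,y)$ be state $k$. It satisfies (4.5). Let $j<k$ and $i=|a_j|$. If $\lfloor k/B^i\rfloor\ne\theta_j$, then $G_{a_j,\theta_j}\ge0$ by (4.7). Otherwise $j$ and $k$ agree above the $i$th digit. The digits of $j$ below the $i$th are all $B-1$, so $k$ has the larger $i$th digit, and $x_{a_j}=1$. Thus state $k$ is feasible.

Let $(x+\xi,y+\zeta)$ be any feasible point. By convexity, it suffices to show that the derivative $\Phi'$ of $\Phi$ at $(x,y)$ in the direction $(\xi,\zeta)$ is nonnegative. Put

$$\delta_{ab}=\zeta_{ab}-x_a\xi_b-x_b\xi_a,\qquad D_i=B^{-2i-2}\sum_{|a|,|b|>i}\beta_a\beta_b\delta_{ab}.$$

Then $D_i$ is the derivative of $z_i-\tau_i^2$, and

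$$\Phi'=\sum_aw_{|a|}(1+x_a)\xi_a+3B\sum_iw_iD_i+\sum_{a,b}\omega_{ab}y_{ab}\zeta_{ab}. \tag{4.8}$$

Write $W=\sum_aw_{|a|}|\xi_a|$ and $D^\pm=\max(\pm D,0)$.

If $x_a=0$, then $\xi_a\ge0$. If $x_a=1$ and $a=(i,d)$, form $j<k$ by changing the $i$th digit of $k$ to $d-1$ and all lower digits to $B-1$. Then $a_j=a$ and $\theta_j=\tau_i$. This constraint vanishes at state $k$, so $\xi_a+D_i\ge0$. In both cases

$$(1+x_a)\xi_a\ge|\xi_a|-3D_{|a|}^+ .$$

There are fewer than $B$ indices with $|a|=i$. Hence the first two sums in (4.8) total at least

$$W-3B\sum_iw_iD_i^-. \tag{4.9}$$

If $x_a=x_b$, then (4.5) gives $\delta_{ab}\ge0$. If $x_a=1$ and $x_b=0$, it gives $\delta_{ab}\ge\max(-\xi_b,\xi_a)$, and the remaining case is symmetric. So in all cases

$$\delta_{ab}\ge-\min(|\xi_a|,|\xi_b|).$$

We charge each pair to its member of higher level. Since $\sum_{|b|\le|a|}\beta_b\le B\beta_a$, we obtain

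$$D_i^-\le2B^{-2i-1}\sum_{|a|>i}\beta_a^2|\xi_a|,$$

and therefore

$$3B\sum_iw_iD_i^-\le6\sum_a\beta_a^2|\xi_a|\sum_{i<|a|}25^i\le\tfrac14W. \tag{4.10}$$

Finally, $y_{ab}=1$ implies $\zeta_{ab}\ge\xi_a+\xi_b$. The last sum in (4.8) is thus at least

$$-\sum_{a,b}\omega_{ab}(|\xi_a|+|\xi_b|)\ge-\tfrac12W .$$

With (4.9) and (4.10), this gives $\Phi'\ge W/4\ge0$. ∎

Proof of Lemma 3 for $p=\infty$. Here $\sigma=N^{-2}$. Choose numbers $\mu_a\in[1,2]$ which strictly decrease with $a$, and let $F_0$ consist of the constraints $\sigma\mu_aG_{a,\theta}$. Let $P$ consist of the constraints (4.5), the first kind multiplied by $\beta_a/N$ and the other two by $\min(\beta_a,\beta_b)/N$.

By (4.7), the unique most violated member of $F_0$ at state $k<N-1$ is $\sigma\mu_{a_k}G_{a_k,\theta_k}$. By Lemma 5, a run on $F_0$ which starts from $P$ therefore visits states $0,1,\dots,N-1$ in turn. The last state satisfies every constraint, and is the solution. A state $k<N/2$ differs from it by $1$ in the coordinate $x_{(l,B-1)}$. By (A.1) of the Appendix, their squared distance is at least $w_l/(4N^2)>1$.

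The Appendix shows that $P$ and $F_0$ satisfy the hypotheses of Lemma 4 with $M=2^{O(l)}$. It also shows that each arc of $F_0$, parametrized linearly in $\theta$ over $[0,1]$, is a polynomial of degree at most two whose coefficients have norm $2^{O(l)}$.

Apply Lemma 4. Form a curve which starts at the constant $\sigma$, passes through the new constraints, traverses the $\nu$ arcs, and returns to the constant $\sigma$, using segments for all connections. There are $2^{O(l)}$ pieces, and we give them equal time. Then $\|\partial_s^ic_s\|\le2^{O(l)}$ for each $i$, which implies b). Property a) follows from Lemma 4 iii). Property c) follows from Lemma 4 i) and ii), and the description of the run above. ∎

**5. Kernels for which the exponent is attained.** We place the curves of Lemma 3 side by side, in mutually orthogonal spaces. The objects belonging to a given $l$ receive the subscript $l$ where necessary.

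Proof of Theorem 2. We first modify each curve, in order to obtain linear independence later. Let $Y$ be the space of square summable sequences, and let $V(s)=(s^j/j!)_{j\ge0}\in Y$. The vectors $V(s)$ are linearly independent, by Vandermonde's determinant.

Choose a closed interval $J\subset(0,1)$ outside which $c_s\equiv\sigma$, and a $C^\infty$ function $\psi$ of compact support in $(0,1)$ which is positive on $J$. Replace $X$ by $X\oplus Y$, and add $\rho\psi(s)V(s)$ to $\nabla c_s$. Property a) is unaffected. If $\rho=\rho_l>0$ is small enough, then:

- The derivatives through order $l$ of the added Gram kernel are at most $1$, so b) still holds.
- For $s\notin J$, the constraint $c_s$ is positive on the ball of radius $\|\hat x\|$.
- Property c) holds with $\frac12$ in place of $1$.

Only the last assertion needs proof. Suppose it failed along a sequence $\rho\to0$. Pass to a subsequence for which the offending $k$ is fixed and the $k$ chosen parameters converge. By Lemma 2 ii), the iterates and the final solutions converge to those of the unmodified constraints. The limiting parameters again minimize at each step. They therefore give a run which contradicts c).

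Next let

$$\varepsilon_l=2^{-l^{3/2}},\qquad I_l=[2^{-l},\tfrac32\,2^{-l}],\qquad l\ge l_0 ,$$

where $l_0$ will be taken large. For $t\in I_l$ put $s=2^{l+1}t-2$ and

$$C_t(x)=\varepsilon_l^3\sigma_l\,c_s\!\left(\frac{x}{\varepsilon_l^2\sigma_l}\right),\qquad x\in X_l. \tag{5.1}$$

The runs on this family are those on the $l$th curve, with all iterates multiplied by $\varepsilon_l^2\sigma_l$. Let $I_l'\subset I_l$ correspond to $J$.

Define $\kappa(t)=C_t(0)$ on $I_l$. Near the ends of $I_l$ this equals $\varepsilon_l^3\sigma_l^2$. Across each gap, interpolate between the two neighboring positive constants by a rescaled copy of $\chi$. Continue $\kappa$ as a constant to the right of $I_{l_0}$, and put $\kappa(0)=0$.

Let $\pi\ge0$ be a $C^\infty$ function on $T$ whose zero set is the closed set $\{0\}\cup\bigcup_l I'_l$. Put $\nabla C_t=0$ when $t$ lies in no $I_l$. The problem is now defined by

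$$\mathcal H=\mathbb R\oplus\Bigl(\bigoplus_{l\ge l_0}X_l\Bigr)\oplus Y,\qquad\eta_t=\bigl(1+\kappa(t),\ \nabla C_t,\ \pi(t)V(t)\bigr),\qquad\alpha\equiv1. \tag{5.2}$$

*Smoothness.* By b), each derivative of $\kappa$ of order at most $2p-1$ is bounded by $2^{O(l)}\varepsilon_l^3$ on $I_l$ and on the gap to its left. This tends to zero faster than any power of $t$, so $\kappa\in C^{2p-1}(T)$.

The kernel $\langle\nabla C_s,\nabla C_t\rangle$ is a sum of $C^\infty$ kernels supported in the squares $I_l\times I_l$. Each derivative of the $l$th, of order at most $2p-1$, is bounded by $2^{O(l)}\varepsilon_l^2$. These bounds are summable. Hence $Q\in C^{2p-1}(T\times T)$.

*Strict positive definiteness.* Suppose a finite linear combination of the $\eta_t$ vanishes. The last component shows that the coefficients vanish wherever $\pi(t)>0$. The copy of $Y$ in $X_l$ then shows that they vanish on $I'_l$. Only $\eta_0=(1,0,0)$ remains, and its coefficient must vanish too.

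*Separation of the problem.* Take $l_0$ so large that

$$|\kappa|\le1,\qquad\sum_{l\ge l_0}\varepsilon_l\|\hat x_l\|^2\le1. \tag{5.3}$$

Let $0\in S\subset T$. Let $x_S^l$ be the point of least norm in $X_l$ which satisfies $C_t\ge0$ for $t\in S\cap I_l$. We claim that the solution of (1.1) with index set $S$ is

$$f_S=\bigl(1,\ (x_S^l)_l,\ 0\bigr). \tag{5.4}$$

Since $\|x_S^l\|\le\varepsilon_l^2\sigma_l\|\hat x_l\|$, this is an element of $\mathcal H$. It is feasible, because

$$\langle\eta_t,f_S\rangle=1+C_t(x_S^l)\quad(t\in I_l), \tag{5.5}$$

and $\langle\eta_t,f_S\rangle=1+\kappa(t)\ge1$ for the remaining $t$.

Let $f=(1+\delta,(x^l)_l,z)$ be any feasible point. The constraint at $0$ gives $\delta\ge0$. Those in $S\cap I_l'$ give $C_t(x^l)\ge-2\delta$. By the choice of $\rho_l$, omitting the constraints in $I_l\setminus I'_l$ does not change $x_S^l$. At the point $\varepsilon_l^2\sigma_l\hat x_l$, every $C_t$ with $t\in I_l$ is at least $\varepsilon_l^3\sigma_l^2$. Lemma 2 i) therefore gives

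$$\|x^l\|^2\ge\|x_S^l\|^2-2\delta\varepsilon_l\|\hat x_l\|^2 .$$

Summing over $l$, and using $(1+\delta)^2\ge1+2\delta$ and (5.3), we get $\|f\|\ge\|f_S\|$. This proves (5.4). In particular the whole problem is consistent, and $f^*=f_T$.

*The lower bound.* The finite set $T_0$ misses $I_l$ for all large $l$. For such an $l$, (5.4) and (5.5) show that the points which (1.4) chooses in $I_l$ form a run on the family (5.1). At most $n$ of them have been chosen after $n$ steps. By c), as modified above,

$$\|f_n-f^*\|\ge\tfrac12\varepsilon_l^2N_l^{-\gamma}\qquad\text{whenever } n<N_l/2. \tag{5.6}$$

Given a large $n$, take the least $l$ with $n<N_l/2$. Then $N_l\le2^{2l}n$ and $l=O(\sqrt{\log n})$. The right side of (5.6) is at least $n^{-\gamma}2^{-1-4l-2l^{3/2}}$, which gives (1.6). ∎

## Appendix

**Estimates for the function (4.4).** Let $u_j^2=w_j\sum_{|a|=j}x_a^2$, with $u_j\ge0$. The Cauchy–Schwarz inequality gives $|\sum_{|a|=j}\beta_ax_a|\le\sqrt B\,5^{-j}u_j$. By Young's inequality for convolutions,

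$$3B\sum_iw_i\tau_i^2\le3\sum_i\Bigl(\sum_{j>i}5^{i-j}u_j\Bigr)^2\le\frac3{16}\sum_ju_j^2 .$$

Thus $\Phi$ is strictly convex. The squared length of a displacement $(\xi,\zeta)$ lies between $\frac14$ and $\frac12$ times

$$N^{-2}\Bigl(\sum_aw_{|a|}\xi_a^2+\sum_{a,b}\omega_{ab}\zeta_{ab}^2\Bigr). \tag{A.1}$$

Since $\beta_a\le N$, and $B$, $\nu$ and $25^l$ are all $2^{O(l)}$, we obtain the following bounds in succession.

| Function | Bound for the norm of its gradient |
|---|---|
| $x_a$ | $2N/\beta_a$ |
| $y_{ab}$ | $4\sqrt\nu\,N/\min(\beta_a,\beta_b)$ |
| $\tau_i$ | $2\nu NB^{-i-1}$ |
| $z_i$ | $4\nu^{5/2}N^2B^{-2i-2}$ |
| $\sum_a w_{\lvert a\rvert}x_a+3B\sum_i w_iz_i$ | $2^{O(l)}N^2$ |

Let $o$ be the point whose coordinates all vanish. The last function in the table is the linear part of $\Phi$, so its gradient is $2N^2o$. Hence $\|o\|\le2^{O(l)}$. Every function in the table vanishes at $o$, so its norm as a constraint is at most $2^{O(l)}$ times the bound shown.

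It follows that the $\nu+2\nu^2$ members of $P$ have norm $2^{O(l)}$. After the substitution $\theta=(B^{l-i}-1)s$, the same holds for the coefficients of $N^{-2}\mu_aG_{a,\theta}$ as a polynomial in $s$.

It remains to give the point required in Lemma 4. Take the point with coordinates

$$x_a=2N/\beta_a,\qquad y_{ab}=4\nu BN/\min(\beta_a,\beta_b).$$

By (A.1) and the bound on $\|o\|$, its norm is $2^{O(l)}$. The three kinds of members of $P$ have values $2$, $4\nu B$, and at least $4\nu B-4$ there. For $i<l$, a single term with $|a|=|b|=l$ in (4.3) gives

$$z_i\ge4\nu N^2B^{-2i-1}\ge2\theta\tau_i,\qquad0\le\theta\le B^{l-i}-1 ,$$

while $z_l=\tau_l=0$. Hence $G_{a,\theta}\ge x_a-1\ge1$, and every member of $F_0$ has value at least $\sigma$.
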